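# On the price of hierarchy for the ratio between cohesion and separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laber and Batista [NeurIPS 2024] evaluate a clustering by dividing its largest average intra-cluster distance by its smallest average inter-cluster distance. They show that average-link keeps this ratio at most 1, but can be very far from the optimum. We ask how much of this loss is due to average-link, how much to the requirement that clusterings be nested, and how much to computational hardness. For metric spaces with $n$ points, we answer all three questions up to constant factors. Average-link is a $\Theta(n)$-approximation. The best possible hierarchy is a $\Theta(n^{2/3})$-approximation, and a $\Theta(\min\{\sqrt{nk},n^{2/3}\})$-approximation if only the levels with at most $k\ge 6$ clusters matter. Such a hierarchy can be built in polynomial time, and the lower bound holds for ultrametrics. Without nesting, a constant approximation is achievable in polynomial time, while beating $3/2$ is NP-hard.

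## 1 Introduction

A good clustering has compact groups that lie far from each other. A common way to express both goals with one number is to divide a measure of cohesion by a measure of separability. Such ratios have long been used to compare the outputs of clustering methods [Dunn, 1974; Bezdek and Pal, 1998].

A hierarchical clustering of $n$ points is a sequence $(\mathcal H^n,\ldots,\mathcal H^1)$ in which the *level* $\mathcal H^m$ has $m$ clusters and arises from $\mathcal H^{m+1}$ by one merge. Average-link builds such a sequence by always merging two clusters at minimum average distance.

Laber and Batista [2024] analyzed average-link through a criterion that they call $\texttt{cs-ratio}_{\tt AV}$. They proved that its value is at most 1 at every level, which is far from true for single-linkage and complete-linkage. They also showed that average-link has no constant approximation for this criterion.

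The second result does not identify the cause. A better linkage rule might remove the loss, or good clusterings might be hard to find, or the good clusterings of different sizes might not fit into one tree. For the diameter and for $k$-median, nesting costs only a constant factor. We show that here it costs a polynomial factor, and we determine this factor.

### 1.1 Our results

Let $(\mathcal X,d)$ be a metric space with $n$ points. For nonempty sets $A$ and $B$, not necessarily disjoint, let

$$\mathrm{avg}(A,B)=\frac1{|A||B|}\sum_{x\in A}\sum_{y\in B}d(x,y)\quad\text{and}\quad \mathrm{avg}(A)=\binom{|A|}{2}^{-1}\sum_{\{x,y\}\subseteq A}d(x,y),$$

with $\mathrm{avg}(A)=0$ for a singleton. For a clustering $\mathcal C=(C_1,\ldots,C_k)$, let

$$\text{max-avg}(\mathcal C)=\max_i \mathrm{avg}(C_i),\qquad \mathrm{sep}(\mathcal C)=\min_{i\ne j}\mathrm{avg}(C_i,C_j),\qquad \mathrm{cs}(\mathcal C)=\frac{\text{max-avg}(\mathcal C)}{\mathrm{sep}(\mathcal C)}.$$

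Thus, $\mathrm{cs}$ is $\texttt{cs-ratio}_{\tt AV}$. For $2\le k<n$, let $\mathrm{OPT}(k)$ be the minimum $\mathrm{cs}$ of a $k$-clustering.

We first observe that the worst-case approximation factor of average-link is $\Theta(n)$ (Section 3).

Our main result concerns arbitrary hierarchies (Section 4). Let

$$\rho=\rho(n,k):=\min\{\sqrt{nk},\,n^{2/3}\}.$$

Every metric space has a hierarchy with $\mathrm{cs}(\mathcal H^m)=O(\rho)\,\mathrm{OPT}(m)$ for all $2\le m\le k$. Like average-link, this hierarchy also has $\mathrm{cs}(\mathcal H^m)=O(1)$ at all levels. For every $6\le k<n$, the factor $\rho$ is optimal up to a constant, regardless of running time. In particular, the optimal factor for a complete hierarchy is $\Theta(n^{2/3})$.

Finally, we drop the nesting requirement (Section 5). We give a deterministic polynomial-time algorithm that, given $k$, finds a $k$-clustering with $\mathrm{cs}=O(\mathrm{OPT}(k))$. This also makes the construction of our hierarchy polynomial. No factor below $3/2$ is achievable unless $P=NP$.

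### 1.2 Related work

**Cohesion and separability.** The closest work is that of Laber and Batista [2024]. The reciprocal of $\mathrm{cs}$ is one of the generalized Dunn indices of Bezdek and Pal [1998]. We are not aware of an earlier approximation guarantee for optimizing it. Dasgupta and Laber [2024] bound the max-avg of average-link in terms of the optimal average diameter. Laber and Murtinho [2023] optimize separability criteria based on minimum distances. Aamand et al. [2023] find clusterings in which each point is, up to a constant factor, closer on average to its own cluster than to any other. This last guarantee is absolute rather than relative to an optimum.

**Price of hierarchy.** Hierarchies with constant approximation at every level exist for the radius and the diameter [Charikar et al., 2004; Dasgupta and Long, 2005], and for $k$-median and $k$-means [Plaxton, 2006; Lin et al., 2010]. Arutyunova and Röglin [2022] determined the best possible constant, called the *price of hierarchy*, for the radius and the diameter. From this line of work we take the use of geometric scales. From Lin et al. we also take the idea of coarsening the current clustering under the guidance of a reference solution. Our criterion additionally requires that early merges do not destroy the separation needed later.

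**Algorithmic tools.** We use farthest-first traversal [Gonzalez, 1985], greedy selection of heavy balls [Charikar et al., 2001; Aamand et al., 2023], randomized rounding with alterations (see Bansal et al. [2012]), and two results on scheduling by Lenstra et al. [1990]. Section 5 solves a load-balancing problem that resembles minimum-load facility location [Ahmadian et al., 2018]. In our problem, the budget of a center is proportional to the number of points around it, and our rounding depends on this feature.

## 2 Preliminaries

We write $\mathcal A^k$ for the $k$-clustering built by average-link. We use three facts from Laber and Batista [2024]:

- For any three sets, $\mathrm{avg}(A,C)\le \mathrm{avg}(A,B)+\mathrm{avg}(B,C)$.
- For disjoint $A$ and $B$, $\mathrm{avg}(A\cup B)$ is a convex combination of $\mathrm{avg}(A)$, $\mathrm{avg}(B)$ and $\mathrm{avg}(A,B)$.
- $\mathrm{cs}(\mathcal A^k)\le1$ (their Theorem 3.1).

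A merge never decreases $\mathrm{sep}$, since $\mathrm{avg}(A\cup B,C)$ is a convex combination of $\mathrm{avg}(A,C)$ and $\mathrm{avg}(B,C)$. We set $\mathrm{sep}=\infty$ for a single cluster. A *coarsening* of a clustering is the result of zero or more merges. Running times refer to rational distances given in binary.

We call $\mathcal C$ an *$(r,s)$-clustering* if each cluster $C_j$ has a *center* $c_j\in\mathcal X$ such that $\mathrm{avg}(c_j,C_j)\le r$, and $d(c_i,c_j)\ge s$ for $i\ne j$. We write $g(x)$ for the distance from $x$ to the center of its cluster. Note that at most $nr/\delta$ points satisfy $g(x)\ge\delta$.

**Proposition 2.1.** *An $(r,s)$-clustering has $\text{max-avg}\le2r$ and $\mathrm{sep}\ge s-2r$. Conversely, if $\mathrm{cs}(\mathcal C)\le1/4$, then $\mathcal C$ is an $(r,s)$-clustering for $r=\text{max-avg}(\mathcal C)$ and $s=\mathrm{sep}(\mathcal C)/2$.*

*Proof.* The first statement follows from the triangle inequality through the centers. For the second, choose $c_j\in C_j$ with $\mathrm{avg}(c_j,C_j)\le\mathrm{avg}(C_j,C_j)\le r$. Then $d(c_i,c_j)\ge \mathrm{sep}(\mathcal C)-2r\ge s$. ∎

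Both of our algorithms dissolve clusters into other clusters, which may in turn be dissolved. The next lemma bounds the cost of forwarding points in this way. Its proof is in Appendix A.

**Lemma 2.2.** *Let $V$ be a finite set with positive weights $w_v$, and let $\delta:V\times V\to\mathbb R_{\ge0}$ satisfy the triangle inequality. Suppose that each $u$ in a set $D\subseteq V$ has a distribution $Q_u$ on $V$, and that for some $\theta\le1/2$ and all $v\in V$,*

$$\sum_{u\in D}w_uQ_u(v)\le\theta w_v\quad\text{and}\quad\sum_{u\in D}w_uQ_u(v)\delta(u,v)\le\kappa w_v .$$

*Then the random walk with transitions $Q$, started at $u\in D$, leaves $D$ almost surely. If $\pi_u$ is the distribution of its first position outside $D$, then for all $v\notin D$,*

$$\sum_{u\in D}w_u\pi_u(v)\le2\theta w_v\quad\text{and}\quad\sum_{u\in D}w_u\pi_u(v)\delta(u,v)\le4\kappa w_v .$$

## 3 On the approximation of average-link

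The upper bound below adapts the recovery argument in Theorem 3.4 of Laber and Batista [2024]. The lower bound uses the instance of their Appendix B.3, with extra isolated points.

**Theorem 3.1.** *For every $2\le k<n$, $\mathrm{cs}(\mathcal A^k)\le\frac{3n}{2}\mathrm{OPT}(k)$. For every $2\le k\le n/2$, there is an instance with $\mathrm{cs}(\mathcal A^k)=\Omega(n)\,\mathrm{OPT}(k)$.*

*Proof.* Since $\mathrm{cs}(\mathcal A^k)\le 1$, we may assume that $\mathrm{OPT}(k)<2/(3n)$. Let $\mathcal C$ be optimal and let $\Delta$ be its maximum diameter. In a cluster $C$, the pairs that meet a fixed diametral pair have total distance at least $(|C|-1)\mathrm{diam}(C)$. Hence $\mathrm{diam}(C)\le |C|\,\mathrm{avg}(C)/2$, and so $\Delta<\mathrm{sep}(\mathcal C)/3$. Points in different clusters are then at distance at least $\mathrm{sep}(\mathcal C)-2\Delta>\Delta$. Thus, average-link merges only within clusters of $\mathcal C$ until it obtains $\mathcal C$.

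For the lower bound, split $n-k$ points evenly into groups $G_1$ and $G_2$, with distance $1/n$ within a group and 1 between the groups. Add points $a_1,a_2$ at distance 1 from each other and 2 from both groups. Add $k-2$ points at distance 3 from all other points. Average-link forms $\{a_1,a_2\}$ and $G_1\cup G_2$, so its ratio is $1/2$. Forming $G_1\cup\{a_1\}$ and $G_2\cup\{a_2\}$ instead gives ratio $O(1/n)$. ∎

Laber and Batista state a factor $\Omega(n^2)$ for their instance. In their notation, the comparison clustering has max-avg of order $T/n$ rather than $T/n^2$, so the factor is linear. Their conclusion that it is unbounded is not affected.

## 4 The price of hierarchy

### 4.1 The upper bound

Fix $2\le k<n$, and let $\tau=\min\{k,n^{1/3}\}$ and $t=\sqrt{n/\tau}$. Then $n=\tau t^2$ and $\rho=\tau t$. At the levels that admit a very small ratio, our hierarchy loses a factor $O(\tau)$ in cohesion and a factor $O(t)$ in separability.

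The first lemma lets a clustering $\mathcal P$ imitate a reference clustering without splitting any of its own clusters. Its loss is proportional to the number of reference clusters. The proof, in Appendix B.1, obtains a fractional assignment from Lemma 2.2 and then sends each cluster to a center that receives a large share of it.

**Lemma 4.1.** *Let $\mathcal P$ and $(C_1,\ldots,C_q)$ be clusterings of $Y\subseteq\mathcal X$, and let $c_1,\ldots,c_q\in\mathcal X$. Suppose that $\text{max-avg}(\mathcal P)\le R$ and $\mathrm{avg}(c_j,C_j)\le r\le R$ for all $j$. Then there is a map $\phi:\mathcal P\to\{1,\ldots,q\}$ such that:*

1. *the union $U_j$ of the clusters mapped to $j$, if nonempty, satisfies $\mathrm{avg}(c_j,U_j)\le10R+76qr$;*
2. *the values $\mathrm{avg}(A,c_{\phi(A)})$, $A\in\mathcal P$, that exceed $10R$ add up to at most $76r|Y|$.*

To keep $q$ small, we maintain an invariant that limits the long-range merges made so far. A clustering is *$R$-tame* if its max-avg is at most $R$ and there is a graph on $\mathcal X$ such that

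- its connected components are the clusters, and
- its edges longer than $R$ have total length at most $t^2R$.

Here the length of an edge $xy$ is $d(x,y)$. An $R$-tame clustering is also $R'$-tame for every $R'\ge R$. Let $K=324$.

**Lemma 4.2.** *Let $\mathcal P$ be $R$-tame. Let $\mathcal C$ be an $(r,s)$-clustering with at most $k$ clusters, where $\tau r\le R$ and $s\ge8tR$. Then $\mathcal P$ has a coarsening with at most $|\mathcal C|$ clusters that is $KR$-tame and is a $(KR/2,s)$-clustering.*

*Proof.* Note that $nr\le t^2R$. Call a cluster of $\mathcal C$ *mixed* if it is not a union of clusters of $\mathcal P$.

**Claim 1.** There are at most $2\tau$ mixed clusters.

*Proof of the claim.* Call a point $x$ *far* if $g(x)\ge s/4$, and call an edge of the graph of $\mathcal P$ *long* if its length is at least $s/4$. There are at most $4nr/s\le t/2$ far points and at most $4t^2R/s\le t/2$ long edges.

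Let $C$ be mixed, with center $c$. Some edge $xy$ has $y\in C$ and $x\notin C$. If $y$ is not far and $xy$ is not long, then $d(x,c)<s/2$. In that case $x$ is far, and $c$ is the only center at distance less than $s/2$ from $x$.

Thus, each far point and each long edge accounts for at most two mixed clusters. Their number is at most $\min\{k,2t\}$. This is at most $2\tau$, because either $\tau=k$ or $\tau=t$. □

Keep the clusters of $\mathcal C$ that are not mixed. The union $Y$ of the mixed ones is a union of clusters of $\mathcal P$, so we can apply Lemma 4.1 to it with $q\le2\tau$. We obtain a coarsening of $\mathcal P$ that is a $(162R,s)$-clustering and hence has max-avg at most $KR$.

It remains to extend the graph. Let $U$ be a new cluster, with center $c$. In each $A\in\mathcal P$ contained in $U$, choose a point closest to $c$. Join the chosen points to the one among them that is closest to $c$. The edge added for $A$ has length at most $2\,\mathrm{avg}(A,c)$. Hence, the new edges longer than $20R$ have total length at most

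$$152r|Y|+2r(n-|Y|)\le152t^2R.$$

Together with the old edges, they witness $KR$-tameness. ∎

A coarsening skips levels. The next lemma fills them in by a farthest-first traversal. Its proof is in Appendix B.2.

**Lemma 4.3.** *Suppose that $\text{max-avg}(\mathcal P)\le R$ and that $\mathcal Q$ is an $(R,\sigma)$-clustering that coarsens $\mathcal P$. There is a sequence of merges from $\mathcal P$ to $\mathcal Q$ along which $\text{max-avg}\le2R$ and the following holds. Whenever $m\ge|\mathcal Q|$ and $\mathcal P$ has $m$ clusters at pairwise average distance at least $\sigma'$, the $m$-clustering of the sequence has $\mathrm{sep}\ge\min\{\sigma,\sigma'/2\}-2R$.*

We can now prove the main result. The argument for separability rests on a dichotomy. If earlier coarsenings moved points far enough to matter, then their reference clusterings were themselves well separated, and this separation persists. Otherwise, the centers that we need still lie in distinct, distant clusters.

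**Theorem 4.4.** *Given an $m$-clustering $\mathcal C^m$ for each $2\le m\le k$, one can build in polynomial time a hierarchy such that $\mathrm{cs}(\mathcal H^m)=O(\rho)\,\mathrm{cs}(\mathcal C^m)$ for $2\le m\le k$, and $\mathrm{cs}(\mathcal H^m)=O(1)$ for all $m$.*

*Proof.* Let $\beta=K^2$, $\Gamma=100\beta^2$ and $R_i=\beta^i$ for $i\in\mathbb Z$. For $2\le m\le k$, let $r_m=\text{max-avg}(\mathcal C^m)>0$ and $s_m=\mathrm{sep}(\mathcal C^m)/2$.

Call $m$ *sharp* if $s_m\ge\Gamma\rho r_m$. In this case $\mathcal C^m$ is an $(r_m,s_m)$-clustering, and we assign $m$ to the *stage* $i$ for which $R_{i-1}<\tau r_m\le R_i$. Since $s_m\ge\Gamma t\tau r_m>\Gamma tR_{i-1}$, we have

$$s_m\ge100\,t\,R_{i+1}.\tag{1}$$

**Construction.** Start with singletons at a stage $i$ for which $R_i$ is below the minimum distance. Run consecutive stages until one cluster is left and all stages with sharp levels have been run. Stage $i$ starts with an $R_i$-tame clustering that has $\mathrm{sep}\ge R_{i-1}$.

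*Phase 1.* Perform average-link merges while $\mathrm{sep}<R_i$. For each merge, add to the graph a shortest edge between the two clusters. This edge is shorter than $R_i$, and max-avg stays at most $R_i$ by convexity. The result $\mathcal P_i$ is therefore $R_i$-tame, and $\mathrm{sep}(\mathcal P_i)\ge R_i$.

*Phase 2.* This phase is run only if stage $i$ has sharp levels. Let $\sigma_i$ be the largest $s_m$ among them. Apply Lemma 4.2 with $R=R_i$ and the smallest sharp level of the stage. Apply it again to the result, with $R=KR_i$ and a level that attains $\sigma_i$. Both applications are valid by (1).

The result $\mathcal Q_i$ is $R_{i+1}$-tame and is an $(R_{i+1}/2,\sigma_i)$-clustering. Moreover, $|\mathcal Q_i|\le m$ for every sharp level $m$ of the stage. Go from $\mathcal P_i$ to $\mathcal Q_i$ by Lemma 4.3, with $R=R_{i+1}/2$.

**Levels that are not sharp.** Throughout stage $i$, $\text{max-avg}\le R_{i+1}$ and $\mathrm{sep}\ge R_{i-1}$. Thus $\mathrm{cs}(\mathcal H^m)\le\beta^2$ for every $m$. If $m\le k$ is not sharp, then $\mathrm{cs}(\mathcal C^m)>1/(2\Gamma\rho)$, and the desired bound follows.

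**Sharp levels.** Let $m$ be sharp, with stage $i$, and write $r=r_m$ and $s=s_m$. Level $m$ is reached by the end of stage $i$, so

$$\text{max-avg}(\mathcal H^m)\le R_{i+1}<\beta^2\tau r.\tag{2}$$

Let $j$ be the first stage that has a second phase and satisfies $\sigma_j\ge s/t$. We have $j\le i$, since $\sigma_i\ge s$.

**Claim 2.** $\mathcal P_j$ has $m$ clusters at pairwise average distance at least $s/2$.

*Proof of the claim.* We first show that, in the graph of $\mathcal P_j$, the edges longer than $R_i$ have total length at most $s/100$. No such edge was added in a first phase. If an earlier stage had a second phase, let $j'<j$ be the last one. Then $\mathcal Q_{j'}$ is $R_{j'+1}$-tame and $R_{j'+1}\le R_i$. By (1) and the choice of $j$,

$$t^2R_{j'+1}\le t\sigma_{j'}/100<s/100,$$

as required.

Let $c$ be a center of $\mathcal C^m$, and suppose that its cluster in $\mathcal P_j$ has a point at distance more than $s/4$ from $c$. A simple path from $c$ to this point has a subpath of length more than $s/8$ whose interior points are at distance in $(s/8,s/4]$ from $c$. These points are farther than $s/8$ from every center, so there are at most $8nr/s\le8t/\Gamma\le t$ of them. The subpath therefore has at most $2t$ edges. By (1), its length is at most $2tR_i+s/100\le3s/100$, a contradiction.

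Hence, the cluster of $\mathcal P_j$ that contains a center lies within distance $s/4$ of that center. The $m$ centers are at least $s$ apart, which proves the claim. □

In particular, $|\mathcal P_j|\ge m$. There are two cases.

Case 1) $|\mathcal Q_j|\le m$. Lemma 4.3 gives $\mathrm{sep}(\mathcal H^m)\ge\min\{\sigma_j,s/4\}-R_{j+1}$.

Case 2) $|\mathcal Q_j|>m$. Then $\mathcal H^m$ coarsens $\mathcal Q_j$, so $\mathrm{sep}(\mathcal H^m)\ge\sigma_j-R_{j+1}$.

By (1), $R_{j+1}\le s/(100t)$, so in both cases $\mathrm{sep}(\mathcal H^m)\ge s/(5t)$. With (2), this gives

$$\mathrm{cs}(\mathcal H^m)\le5\beta^2\tau t\,r/s=10\beta^2\rho\,\mathrm{cs}(\mathcal C^m).$$

The number of stages is polynomial in the input length, and the constructions of Lemmas 4.1–4.3 take polynomial time. ∎

### 4.2 The lower bound

We now show that the factor $\rho$ cannot be improved. The instance puts three consecutive levels in conflict. The first forces certain groups to stay whole, and the second forces an outlier to be absorbed. The third could do well only by undoing both decisions.

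**Theorem 4.5.** *For all $6\le k<n$, there is an ultrametric on $n$ points for which every hierarchy has a level $2\le m\le k$ with $\mathrm{cs}(\mathcal H^m)=\Omega(\rho)\,\mathrm{OPT}(m)$.*

*Proof.* Let $h=\min\{k-5,\lfloor(n/6)^{1/3}\rfloor\}$ and $b=\lfloor\sqrt{n/(6h)}\rfloor$. Then $1\le h\le b$ and $hb=\Theta(\rho)$. The instance has $h+5$ groups:

- $L_1,L_2,L_3$, with $b$ points each;
- $M_1,\ldots,M_h$, with $b^2$ points each;
- a singleton $\{p\}$;
- a group $G$ with the remaining points, so that $|G|\ge n-5hb^2\ge hb^2$.

The distance within a group is $\epsilon=n^{-4}$. It is 1 between two different groups $L_i$. It is $b$ between $M_i$ and any other $M_j$ or any $L_j$, and also between $p$ and $G$. All other distances are $n$. This is an ultrametric.

*Level $h+5$.* The partition into groups has ratio at most $\epsilon$. Any other $(h+5)$-clustering has a cluster that meets two groups, so it has $\text{max-avg}\ge n^{-2}$ and $\mathrm{sep}\le n$. It therefore loses a factor of at least $n$. We may thus assume that $\mathcal H^{h+5}$ is the partition into groups.

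*Level $h+4$.* Merging $p$ with $G$ gives $\text{max-avg}\le\epsilon+2b/|G|$ and $\mathrm{sep}\ge1$. Hence $\mathrm{OPT}(h+4)\le3/(hb)$.

*Level $h+3$.* Keep $L_1$, $G$ and $\{p\}$, and distribute $L_2\cup L_3$ among the $M_i$, giving at most $3b/h$ points to each. Using a point of $M_i$ as center, we get $\text{max-avg}\le2(\epsilon+3/h)\le8/h$. At least a quarter of each enlarged cluster belongs to $M_i$, and these points are at distance at least $b$ from all points of other clusters. Hence $\mathrm{sep}\ge b/4$ and $\mathrm{OPT}(h+3)\le32/(hb)$.

Now consider the first merge after $\mathcal H^{h+5}$ that is not the merge of $\{p\}$ with $G$. It creates a level $m\in\{h+3,h+4\}$. It joins clusters $A$ and $B$, with $|A|\le|B|$, whose cross distances all have the same value $\delta$. The pair is of type $LL$, $LM$ or $MM$, or else $\delta=n$. In each case $|A|\delta\ge|B|$, so

$$\mathrm{avg}(A\cup B)\ge\frac{2|A||B|\delta}{(|A|+|B|)^2}\ge\frac{|A|\delta}{2|B|}\ge\frac12 .$$

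After this merge, at least two clusters are still contained in $L_1\cup L_2\cup L_3$, so $\mathrm{sep}(\mathcal H^m)\le1$. Therefore $\mathrm{cs}(\mathcal H^m)\ge1/2\ge(hb/64)\,\mathrm{OPT}(m)$. ∎

## 5 Optimizing a single level

In this section, we show that the polynomial loss disappears when only one value of $k$ matters. Average-link already gives a constant approximation when $\mathrm{OPT}(k)$ is bounded away from zero. The next proposition handles the remaining case.

**Proposition 5.1.** *There are constants $K_0,\Gamma_0$ and a deterministic polynomial-time algorithm with the following property. Given $k$, $r>0$ and $s\ge\Gamma_0r$, it finds a $(K_0r,s/10)$-clustering with $k$ clusters whenever an $(r,s)$-clustering with $k$ clusters exists.*

The complete proof is in Appendix C, and we give an overview here. We choose well-separated candidate centers, called hosts, and give each a budget proportional to the number of points near it. A linear program decides fractionally which hosts to close and where their points go.

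The main difficulty is that a heavy host may serve a very distant point that no light host can afford. Closing a heavy host in favor of light ones is therefore unsafe. We modify the fractional solution so that it closes light hosts instead. We then round it so that the weights grow geometrically along every forwarding path. This ensures that each point fits within the budget of its final host.

**Theorem 5.2.** *There is a deterministic polynomial-time algorithm that, given $2\le k<n$, finds a $k$-clustering with $\mathrm{cs}=O(\mathrm{OPT}(k))$. Consequently, a hierarchy with $\mathrm{cs}(\mathcal H^m)=O(\rho)\,\mathrm{OPT}(m)$ for all $2\le m\le k$ can be built in polynomial time.*

*Proof.* Let $r$ and $s$ range over the powers of two between a quarter of the minimum distance and twice the maximum distance. Run the algorithm of Proposition 5.1 whenever $s\ge\Gamma_0r$. Return the best among $\mathcal A^k$ and the $k$-clusterings found.

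If $\mathrm{OPT}(k)$ exceeds a sufficiently small constant, then $\mathcal A^k$ is a constant approximation. Otherwise, by Proposition 2.1, an optimal clustering is an $(r,s)$-clustering for a tested pair with $r/s\le8\,\mathrm{OPT}(k)$. The output for this pair has ratio at most $2K_0r/(s/10-2K_0r)=O(\mathrm{OPT}(k))$.

The second statement follows from Theorem 4.4. ∎

Our last result, proved in Appendix D, shows that some constant loss is necessary.

**Theorem 5.3.** *When $k$ is part of the input, it is NP-hard to approximate $\mathrm{OPT}(k)$ within any constant smaller than $3/2$.*

**Limitations.** The constants in our upper bounds are large and have not been optimized. The results concern worst-case metric instances, and we have not run experiments. They do not imply that our algorithms outperform average-link on real data.

## A Proof of Lemma 2.2

Place mass $w_u$ at each $u\in D$ and let it follow the walk, stopping when it leaves $D$. Let $m_i(v)$ be the mass that arrives at $v$ in step $i$, with $m_0$ the initial mass. Let $L_i(v)$ be the total distance that this mass has travelled, weighted by mass. Then $L_0=0$ and

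$$m_i(v)=\sum_{u\in D}m_{i-1}(u)Q_u(v),\qquad L_i(v)=\sum_{u\in D}Q_u(v)\big(L_{i-1}(u)+m_{i-1}(u)\delta(u,v)\big).$$

By induction, $m_i(v)\le\theta^iw_v$ and $L_i(v)\le i\theta^{i-1}\kappa w_v$. The first bound shows that the walks stop almost surely. Summing over $i\ge1$ gives at most $2\theta w_v$ and $4\kappa w_v$, respectively. Finally, every walk from $u$ to $v$ has length at least $\delta(u,v)$. ∎

## B Proofs from Section 4

### B.1 Proof of Lemma 4.1

Call $A\in\mathcal P$ *near* if $\mathrm{avg}(A,c_j)\le10R$ for some $j$, and let $\phi(A)$ be such an index. Let $N_j$ be the total size of the near clusters mapped to $j$. Let $D$ be the set of the remaining clusters of $\mathcal P$. For $A\in D$ and $j\le q$, define

$$A'=\{x\in A:\mathrm{avg}(x,A)\le2R\}\quad\text{and}\quad C_j'=\{y\in C_j:g(y)\le2r\}.$$

By Markov's inequality, $|A'|\ge|A|/2$ and $|C'_j|\ge|C_j|/2$. Since $A$ is not near, every $x\in A'$ has $g(x)>8R$.

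Define a distribution $Q_A$ on $\mathcal P$ as follows. Choose $x$ uniformly in $A'$. If $x\in C_j$, choose $y$ uniformly in $C'_j$. Output the cluster $B\in\mathcal P$ that contains $y$. When these probabilities are multiplied by $|A|$, each pair $(x,y)$ gets mass at most $4/|C_j|$. Moreover,

$$\mathrm{avg}(A,B)\le2R+g(x)+2r+\mathrm{avg}(y,B)\le\tfrac32g(x)+\mathrm{avg}(y,B).$$

Fix $y\in C'_j$. At most $r|C_j|/(8R)$ points $x$ can be paired with $y$, so its pairs have total mass at most $\theta:=r/(2R)$. The mass-weighted sum of $\mathrm{avg}(A,B)$ over these pairs is at most $6r+\theta\,\mathrm{avg}(y,B)$. Summing over $y\in B$ gives

$$\sum_{A\in D}|A|Q_A(B)\le\theta|B|\quad\text{and}\quad\sum_{A\in D}|A|Q_A(B)\,\mathrm{avg}(A,B)\le7r|B|.$$

Apply Lemma 2.2 with $V=\mathcal P$, $w_A=|A|$ and $\delta=\mathrm{avg}$. Let $p_A(j)$ be the probability that the walk from $A$ ends at a near cluster mapped to $j$. These probabilities can be computed by solving a linear system. Since that near cluster is within average distance $10R$ of $c_j$,

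$$\sum_{A\in D}|A|\,p_A(j)\,\mathrm{avg}(A,c_j)\le(28r+2\theta\cdot10R)N_j=38rN_j.\tag{3}$$

Let $e_A=\sum_jp_A(j)\,\mathrm{avg}(A,c_j)$. The indices $j$ with $\mathrm{avg}(A,c_j)\le2e_A$ have total probability at least $1/2$. Let $\phi(A)$ be one of them with $p_A(j)\ge1/(2q)$.

By (3), the clusters of $D$ contribute at most $76qrN_j\le76qr|U_j|$ to $\sum_{x\in U_j}d(x,c_j)$. This proves item 1. Summing (3) over $j$ gives $\sum_{A\in D}2e_A\le76r|Y|$, which proves item 2. ∎

### B.2 Proof of Lemma 4.3

We build the sequence backwards. Starting from $\mathcal Q$, we detach one cluster of $\mathcal P$ at a time. The *remainder* of a cluster of $\mathcal Q$ is its part that has not been detached. The *anchors* are the centers of $\mathcal Q$ and the detached clusters, so each current cluster has one anchor. The next step is chosen as follows.

Case 1) Some undetached $A\in\mathcal P$ has average distance more than $R$ from every anchor. Detach one that maximizes the average distance to its nearest anchor.

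Case 2) Otherwise, take a remainder that consists of at least two clusters of $\mathcal P$. Detach the one with the largest average distance to the center of that remainder.

In both cases, the remainder stays nonempty and its average distance to its center stays at most $R$. Hence $\text{max-avg}\le2R$ throughout.

For the separation bound, we may assume that $\sigma'/2>R$. An anchor is at average distance less than $\sigma'/2$ from at most one of the $m$ given clusters. Thus, while there are fewer than $m$ anchors, one of these clusters, say $A$, is at average distance at least $\sigma'/2$ from all anchors. It is undetached, because $\mathrm{avg}(A,A)\le R$. So Case 1 applies, and the new anchor is at average distance at least $\sigma'/2$ from the previous ones.

The first $m$ anchors are therefore at pairwise average distance at least $\min\{\sigma,\sigma'/2\}$. Each cluster is within average distance $R$ of its anchor, and the bound follows. ∎

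## C Proof of Proposition 5.1

Fix an $(r,s)$-clustering $(C_1,\ldots,C_k)$ with centers $c_1,\ldots,c_k$, which is used only in the analysis. Let $\lambda=108r$ and $\eta=10\lambda/s$. We take $\Gamma_0$ large enough that $\eta\le1/3360$.

### C.1 Hosts

Let $B(x)=\{y:d(x,y)\le2r\}$. Scan the points in non-increasing order of $|B(x)|$. Make a point a *host* if it is at distance at least $s/10$ from all previous hosts. Let $V$ be the set of hosts, and note that their balls are disjoint. The *weight* $w_v$ of a host $v$ is the largest power of two that is at most $|B(v)|$.

**Lemma C.1.** *There are a set $V^*$ of $k$ hosts and a map $\psi:\mathcal X\to V^*$ such that, for every host $v$,*

$$\sum_{x:\psi(x)=v}d(x,v)\le54rw_v\quad\text{and}\quad|\psi^{-1}(v)|\le29w_v.$$

*Proof.* Each $c_j$ has a host $v_j$ with $\delta_j:=d(c_j,v_j)<s/10$ and $|B(v_j)|\ge|B(c_j)|\ge|C_j|/2$. These hosts are distinct, and they form $V^*$.

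Let $x\in C_j$. If $\delta_j\le8r$ or $g(x)\ge\delta_j$, set $\psi(x)=v_j$. These points have total distance at most $9r|C_j|$ to $v_j$.

Suppose now that $\delta_j>8r$. Every point of $B(v_j)\cap C_j$ has $g>6r$, so there are at most $|C_j|/6$ such points. Hence $|B(v_j)\setminus C_j|\ge|C_j|/3$. We can thus give each unassigned $x\in C_j$ a partner $y\in B(v_j)\setminus C_j$, using each $y$ at most three times. If $y\in C_l$, set $\psi(x)=v_l$. Since $g(y)\ge s-\delta_j-2r\ge0.8s$, we have

$$d(x,v_l)\le g(x)+\delta_j+2r+g(y)+\delta_l\le0.4s+g(y)\le1.5g(y).$$

The balls are disjoint, so each point is a partner at most three times overall. The total distance assigned to $v_l$ is thus at most $(9+4.5)r|C_l|\le54rw_{v_l}$.

For the second bound, fewer than $2w_v$ points lie in $B(v)$. By the first bound, at most $27w_v$ points outside $B(v)$ are mapped to $v$. ∎

### C.2 The linear program

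For distinct hosts $u$ and $v$, let $\ell(u,v)=w_ud(u,v)/(\lambda w_v)$. Since $d(u,v)\ge s/10$,

$$w_u/w_v\le\eta\,\ell(u,v).\tag{4}$$

The variable $z_u\in[0,1]$ indicates that $u$ is closed, and $f_{uv}\ge0$ is the fraction of $u$ sent to $v$. We set $f_{uv}=0$ unless $u\ne v$ and $d(u,v)\le\lambda w_v$. The constraints are

$$\sum_uz_u\ge|V|-k,\qquad\sum_vf_{uv}=z_u,\qquad\ell(u,v)f_{uv}\le z_u,\qquad\sum_u\ell(u,v)f_{uv}\le1-z_v .$$

This program is feasible. Set $z_u=0$ for $u\in V^*$. For $u\notin V^*$, set $z_u=1$ and let $f_{uv}$ be the fraction of $B(u)$ that $\psi$ maps to $v$. All requirements follow from Lemma C.1, since $d(u,v)\le2d(x,v)$ for $x\in B(u)$ and $v\ne u$.

The next lemma removes all transfers to lighter hosts.

**Lemma C.2.** *From a feasible solution, one can compute $p\in[0,1]^V$ with $\sum_up_u\ge|V|-k$ and, for each $u$ with $p_u>0$, a distribution $Q_u$ on $V\setminus\{u\}$, such that:*

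1. *either $u$ is **rising**, meaning that $Q_u$ is supported on strictly heavier hosts, or $u$ is **flat**, meaning that $Q_u$ is supported on hosts of weight $w_u$ and $p_u\le24\eta$;*
2. *$Q_u(v)>0$ implies $d(u,v)\le2\lambda w_v$;*
3. *$\ell(u,v)Q_u(v)\le24$, and $\sum_up_u\ell(u,v)Q_u(v)\le48$ for every $v$.*

*Proof.* For $z_u>0$, let $P_u(v)=f_{uv}/z_u$, so that $\ell(u,v)P_u(v)\le1$. Put $u$ in $U$ if $P_u$ gives probability at least $1/2$ to strictly heavier hosts, and in $W$ otherwise.

Let $u\in W$. The powers of two up to $w_u$ add up to less than $2w_u$. Hence, for some weight $\omega\le w_u$, the hosts of weight $\omega$ have probability at least $\omega/(4w_u)$. Condition $P_u$ on these hosts. By (4), each of them now has probability at most $4(w_u/w_v)P_u(v)\le4\eta\le1/3$.

Sort these hosts by distance from $u$, and cut the list into a near part and a far part, each of probability at least $1/3$. Let $N_u$ and $F_u$ be the distributions conditioned on the two parts. Then

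$$N_u(v),\,F_u(v)\le12\,(w_u/w_v)P_u(v).\tag{5}$$

Instead of closing $u$, we will close a host drawn from $N_u$ and send it to $F_u$. If $N_u(v)>0$ and $F_u(v')>0$, then $v\ne v'$, $w_v=w_{v'}$ and $d(v,v')\le2d(u,v')\le2\lambda w_{v'}$. By (5),

$$\ell(v,v')F_u(v')\le24\,\ell(u,v')P_u(v')\le24.\tag{6}$$

Let $a_v=z_v$ for $v\in U$, and $a_v=0$ otherwise. Let $b_v=\sum_{u\in W}z_uN_u(v)$. By (4), (5) and the last constraint of the program, $b_v\le12\eta(1-z_v)$. Thus, $p_v:=a_v+b_v$ satisfies $p_v\le1$ and $\sum_vp_v=\sum_vz_v$. For $p_v>0$, we define $Q_v$ as follows.

Case 1) $a_v\ge b_v$. Let $Q_v$ be $P_v$ conditioned on strictly heavier hosts. Then $v$ is rising, $Q_v\le2P_v$ and $p_v\le2z_v$.

Case 2) $a_v<b_v$. Let $Q_v=b_v^{-1}\sum_{u\in W}z_uN_u(v)F_u$. Then $p_v\le2b_v\le24\eta$, so $v$ is flat.

Items 1 and 2 and the first part of item 3 follow. Finally, by (6), for every host $v'$,

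$$\sum_vp_v\ell(v,v')Q_v(v')\le4\sum_{u\in U}\ell(u,v')f_{uv'}+48\sum_{u\in W}\ell(u,v')f_{uv'}\le48.\qquad∎$$

### C.3 Choosing the hosts to close

**Lemma C.3.** *One can compute a set $D\subseteq\{u:p_u>0\}$ with $|D|\ge|V|-k$ and, for each $u\in D$, a distribution $Q'_u$ supported within the support of $Q_u$, such that:*

1. *$\sum_{u\in D}\ell(u,v)Q'_u(v)\le1680$ for every host $v$;*
2. *$Q'_u(v)=0$ whenever $u$ and $v$ are both flat hosts in $D$.*

*Proof.* Let $D_1=\{u:p_u\ge1/2\}$, and set $Q'_u=Q_u$ for $u\in D_1$. These hosts are rising, and they contribute at most 96 to the sum in item 1.

For the other hosts, let $Z_u$ be independent Bernoulli variables with mean $2p_u$. Set $Z_u=0$ on $D_1$. In the sums below, terms indexed by a sender with $p_u=0$ are omitted. Define

$$Y_{uv}=Z_v\,\mathbf 1[v\text{ is flat}]+\frac1{768}\sum_{u'\ne u}Z_{u'}\ell(u',v)Q_{u'}(v),\qquad Y_u=\sum_vQ_u(v)Y_{uv}.$$

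We have $E[Y_{uv}]\le48\eta+96/768\le1/4$. Since $Q_u(u)=0$, the variable $Y_u$ does not depend on $Z_u$. Therefore, $\Phi=\sum_uZ_u(1-2Y_u)$ satisfies $E[\Phi]\ge\sum_{u\notin D_1}p_u$. As $\Phi$ is a multilinear polynomial of degree at most two, the method of conditional expectations finds an outcome with $\Phi\ge E[\Phi]$ in polynomial time.

For this outcome, let $D_2=\{u:Z_u=1,\ Y_u<1/2\}$ and $D=D_1\cup D_2$. Since $|D_2|\ge\Phi$, we get $|D|\ge\sum_up_u\ge|V|-k$.

For $u\in D_2$, let $Q'_u$ be $Q_u$ conditioned on $\{v:Y_{uv}<1\}$. By Markov's inequality, $Q'_u\le2Q_u$. A flat host $v\in D$ has $Z_v=1$ and hence $Y_{uv}\ge1$, which proves item 2.

If $Q'_u(v)>0$ for some $u\in D_2$, then $\sum_{u'}Z_{u'}\ell(u',v)Q_{u'}(v)<768+24$. Thus, $D_2$ contributes at most 1584 to the sum in item 1. ∎

### C.4 Assigning the points

Let $S=V\setminus D$, so that $|S|\le k$. By Lemma C.3 and (4), Lemma 2.2 applies to $Q'$ with $\delta=d$, $\theta=1680\eta\le1/2$ and $\kappa=1680\lambda$.

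Send each point $x$ to $\psi(x)$, and let it follow the walk until it reaches $S$. By Lemma C.1, the expected total distance from $v\in S$ to the points that end there is at most

$$54rw_v+\sum_{u\in D}\pi_u(v)\big(54rw_u+29w_ud(u,v)\big)\le Tw_v,\qquad\text{where } T:=108r+116\kappa=O(r).$$

Now consider any possible walk $\psi(x)=u_0,\ldots,u_m=v$. Its weights are non-decreasing powers of two. No weight occurs three times, since this would require two consecutive flat hosts of $D$. Hence $\sum_iw_{u_i}\le4w_v$, and Lemmas C.1 and C.2 give

$$d(x,v)\le2\lambda\sum_iw_{u_i}\le8\lambda w_v\le Tw_v .$$

We use the following theorem of Lenstra et al. [1990]. Suppose that jobs can be assigned fractionally to unrelated machines so that every machine has load at most $T$, and every job–machine pair used has processing time at most $T$. Then an integral assignment with loads at most $2T$ can be found in polynomial time from the processing times and $T$.

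Take the points as jobs, $S$ as machines, and $d(x,v)/w_v$ as processing times. The walks show that the hypothesis holds. After rounding, move all points of $B(v)$ to $v$, for each $v\in S$. The cluster of $v$ now contains $v$ and has at least $|B(v)|\ge w_v$ points. Its average distance to $v$ is at most $K_0r:=2T+2r$. The constant $K_0$ does not depend on $\Gamma_0$, so we may also require $\Gamma_0>2K_0$.

If there are fewer than $k$ clusters, some point is at distance at least $s/2$ from all current centers. Indeed, each current center is at distance less than $s/2$ from at most one of $c_1,\ldots,c_k$. Make such a point a singleton, with itself as center. Since $s/2>K_0r$, its former cluster still has average distance at most $K_0r$ to its center. Repeating this step gives a $(K_0r,s/10)$-clustering with exactly $k$ clusters. ∎

## D Proof of Theorem 5.3

Lenstra et al. [1990] proved that it is NP-complete to decide whether $N$ jobs can be scheduled on $k$ unrelated machines with makespan at most 2, when the processing times $p_{ij}$ are in $\{1,2,3\}$.

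Given such an instance, let $W=(k+N)^3$. Create one point for each job. For each machine, create a group of $W$ points at mutual distance $W^{-2}$. Job $j$ is at distance $p_{ij}$ from every point of group $i$, and all other distances are 2. This is a metric. Below, $o(1)$ refers to $k+N\to\infty$.

If there is a schedule with makespan at most 2, cluster each group with its jobs. This gives $\text{max-avg}\le(4+o(1))/W$ and $\mathrm{sep}\ge2-o(1)$. Hence $\mathrm{OPT}(k)\le(2+o(1))/W$.

Suppose that there is no such schedule, and consider a $k$-clustering with ratio at most $3/W$. Its max-avg is at most $9/W$, so we can choose centers with $\sum_xg(x)\le9n/W\le E:=9(k+1)$. Thus, at most $E$ points are at distance 1 or more from their centers.

It follows that every group contains exactly one center. The cluster $C_i$ whose center lies in group $i$ has at least $W-E$ points of that group and at most $E$ other points. In particular, $\mathrm{sep}\le2+o(1)$. Some $C_i$ contains jobs whose processing times on machine $i$ add up to at least 3, so

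$$\mathrm{avg}(C_i)\ge3(W-E)\Big/\binom{W+E}{2}=\frac{6-o(1)}{W}.$$

Hence $\mathrm{OPT}(k)\ge(3-o(1))/W$, and the gap between the two cases tends to $3/2$. ∎
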